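# Combinatorial Multi-Armed Bandits with Hard Fairness and Knapsack Constraints: A Large Deviations Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

A combinatorial multi-armed bandit (MAB) that owes each arm a fraction of the rounds, and pays random costs out of a fixed budget, may be unable to honor both commitments. We ask how unlikely this failure can be made by a learner with sublinear regret. We design an algorithm with $\mathcal O(\sqrt{T\ln T})$ regret that fails with probability at most $Te^{-TE^*}$, for an explicit $E^*>0$. This exponent is always at least a fraction
$$\kappa=\frac{1-\text{largest quota}}{1-\text{smallest quota}}$$
of the exponent of the safest policy, which ignores rewards. No learner can guarantee a larger fraction, even on instances where a policy that knows the costs loses almost nothing. For learners that collect a fraction $\alpha$ of the attainable gain, the optimal fraction is $\min\{1,1-\alpha+\kappa\}$. We also prove converses for the exponent $E^*$ itself and extend the trade-off to several knapsack constraints.

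## 1. Introduction

In a combinatorial MAB problem, a decision maker repeatedly selects a set of arms and learns about their rewards from the outcomes. Applications often add two commitments. An advertising platform, for example, promises each advertiser a minimum exposure and must also stay within a budget. Chen et al. (2025, Section 6) model this situation. Any set of arms may be pulled in a round, arm $i$ must be pulled in a fraction $\xi_i$ of the $T$ rounds, and the random costs of all pulls are charged to one budget. Their guarantee is $\mathcal O(\sqrt{T\ln T})$ regret with small violations of both constraints.

However, a small violation still breaks a contract. The two commitments also conflict, since stopping when the money runs out leaves quotas unmet. The relevant quantity is then the probability of breaking either one.

This probability is smallest for the policy that pulls the quotas and nothing else. A policy with sublinear regret cannot be so cautious. An arm can be pulled only once per round, so spending on the good arms must begin before the cost of the quotas is known. A learner has a further handicap: it cannot tell a run of bad luck from an instance with higher costs, and on that instance it must keep spending.

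In this paper, we determine how much safety is lost in this way. Our contributions are as follows.

- We give an efficient algorithm with $\mathcal O(\sqrt{T\ln T})$ regret for every Lipschitz concave objective and an exponentially small failure probability (Theorem 1). Bounds based on safety margins allow linear regret at such failure probabilities.
- We show that its exponent $E^*$ is optimal, up to the cost of one arm in the budget, on a natural class of instances. If enough arms have no quota, $E^*$ is exactly the best guarantee that depends only on the cost distributions of the other arms (Theorem 2).
- We find the exact worst-case trade-off between reward and failure exponent for every quota vector, and show that the whole loss can be due to learning (Theorem 3).

## 2. Related Work

Minimum selection fractions were studied by Li et al. (2019) and Patil et al. (2021), in models without random costs. Bandits with knapsacks (Badanidiyuru et al., 2018; Flajolet & Jaillet, 2015; Sankararaman & Slivkins, 2018) have random costs but no quotas, so stopping enforces the budget. Luedtke et al. (2019) allow arbitrary sets of arms, with known costs and a budget that holds in expectation.

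When both kinds of constraints are present, Liu et al. (2022) obtain zero violation in expectation. Exact satisfaction is usually sought by tightening the constraints by a margin (Agrawal & Devanur, 2014; Liu et al., 2021; Chzhen et al., 2023; Slivkins et al., 2024). Fan and Glynn (2021) and Simchi-Levi et al. (2023) study the tail of the regret, which is a different rare event. We know of no earlier work on the optimal exponent of constraint failure for a learner in this model.

Several of our tools are borrowed. The planner in Section 4.1 is the optimistic rule of Agrawal and Devanur (2014). Feeding stored outcomes to a learner is the device of Joulani et al. (2013) and Banerjee et al. (2022). Conservative bandits (Wu et al., 2016) also test a budget condition before each optional action. Our converses combine exponential tilting with a change of measure in the manner of Lai and Robbins (1985). The spending test, its exponent and the matching converses are new.

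## 3. System Model

There are $N\ge2$ arms and $T$ rounds. The $n$-th pull of arm $i$ reveals the $n$-th entry of an i.i.d. sequence of (reward, cost) pairs with unknown law $\nu_i$ on $[0,1]^2$ and means $(\mu_i,c_i)$. The sequences of different arms are independent. Let $R_i(n)$ and $C_i(n)$ be the total reward and total cost of the first $n$ entries.

In each round a policy pulls any set of arms. We write $n_i(t)$ for the number of pulls of arm $i$ after $t$ rounds. The commitments are
$$n_i(T)\ge q_i:=\xi_iT\quad\forall i,\qquad\qquad \sum_i C_i(n_i(T))\le B:=bT. \tag{1}$$
The *failure event* $F$ is the event that (1) does not hold.

Let $\xi_-=\min_i\xi_i\ge0$ and $\xi_+=\max_i\xi_i$, and assume $0<\xi_+<1$. An arm is *protected* if $\xi_i>0$. To avoid rounding, the $\xi_i$ and the parameter $\alpha$ below are rational, and $T$ runs over multiples of a common denominator. An instance is *strictly feasible* if its slack $d=b-\xi\cdot c$ is positive.

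For a given policy and instance, let $\underline e$ and $\overline e$ be the lower and upper limits of $-T^{-1}\ln\Pr(F)$ as $T\to\infty$.

### 3.1 Characterizing the Safest Policy

Define the *quota bill* and the *extra spending* by
$$Q=\sum_iC_i(q_i),\qquad D(t)=\sum_i\big[C_i(n_i(t)\vee q_i)-C_i(q_i)\big].$$
A policy that meets the quotas spends $Q+D(T)$. Hence, for every policy and every $t$,
$$\{Q+D(t)>B\}\subseteq F. \tag{2}$$
In particular, pulling only the quotas is safest.

Let $\psi_i(\theta)=\ln\mathbb E e^{\theta C_i(1)}$, let $\bar c_i$ be the essential supremum of the cost of arm $i$, and put $\bar b=\sum_i\xi_i\bar c_i$. We call an instance *risky* if $\xi\cdot c<b<\bar b$. On a risky instance, Cramér's theorem (Dembo & Zeitouni, 1998, Theorem 2.2.3), applied to $Q$ as a sum of i.i.d. blocks, gives
$$\Pr(Q>B)=e^{-TE_0(b)+o(T)},\qquad E_0(b)=\sup_{\theta\ge0}\Big[\theta b-\sum_i\xi_i\psi_i(\theta)\Big]. \tag{3}$$
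Thus every policy has $\overline e\le E_0(b)$ there. Policies that follow a static fractional solution can do far worse.

**Proposition 1.** *Let $\xi\le x\le\mathbf 1$ and $c\cdot x=b$. Put $I=\{i:x_i=\xi_i\}$ and suppose $\sum_{i\in I}\xi_i\bar c_i>b$. If $n(\lfloor sT\rfloor)/T\to sx$ in probability for every $s<1$, then $\overline e=0$.*

*Proof.* Choose $\varepsilon>0$ with $\sum_{i\in I}\xi_i(\bar c_i-\varepsilon)>b$, and let $p=\min_i\Pr(C_i(1)\ge\bar c_i-\varepsilon)>0$. With probability tending to one, after round $\lfloor sT\rfloor$ the remaining budget is $(1-s)bT+o(T)$ and each $i\in I$ is owed $(1-s)\xi_iT+o(T)$ pulls. Given such a history, all these pulls cost at least $\bar c_i-\varepsilon$ with probability at least $p^{N(1-s)T}$, and then the policy fails. Hence $\overline e\le N(1-s)\ln(1/p)$. Let $s\to1$. □

### 3.2 Objective and Performance Metrics

Let $f$ be concave and $L$-Lipschitz on $[0,N]$, and let $R=\sum_iR_i(n_i(T))$. As in Chen et al. (2025),
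$$\mathrm{Reg}_T=T\big(f^*-f(R/T)\big),\qquad f^*=\max\{f(\mu\cdot x):\xi\le x\le\mathbf 1,\ c\cdot x\le b\}. \tag{4}$$
The quotas alone are worth $f_0=f(\mu\cdot\xi)$.

**Definition 1.** Let $\alpha\in(0,1]$. A policy that knows $T,b,\xi,f$ is an *$\alpha$-learner* if, on every strictly feasible instance,
$$\Pr(F)\to0\qquad\text{and}\qquad\liminf_{T\to\infty}\mathbb Ef(R/T)\ge\alpha f^*+(1-\alpha)f_0.$$

The case $\alpha=1$ corresponds to sublinear regret. We write
$$\kappa=\frac{1-\xi_+}{1-\xi_-},\qquad\kappa_\alpha=\min\{1,\,1-\alpha+\kappa\}.$$

## 4. Algorithm Design

The algorithm pulls every quota as early as possible. A planner proposes further pulls, and a guard decides when they may be made.

### 4.1 Optimistic Planning

The planner has its own clock $u=1,\dots,T$. At step $u$ it chooses $x(u)$ with $\xi\le x(u)\le\mathbf 1$. Put
$$X_i(u)=\sum_{v\le u}x_i(v),\qquad m_i(u)=\lceil X_i(u)\rceil.$$
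Step $u$ uses only the first $m_i(u-1)$ entries of arm $i$. Let $\hat\mu_i,\hat c_i$ be their averages, taken to be zero if there are none. For $\delta\in(0,1)$, set
$$\ell=\ln(4NT/\delta),\qquad \mathrm{rad}_i(u)=\sqrt{\ell/(m_i(u-1)\vee1)}.$$

For $u\le(1-\alpha)T$, the planner takes $x(u)=\xi$. For larger $u$, the pair $(x(u),\tilde\mu(u))$ maximizes $f(\tilde\mu\cdot x)$ subject to
$$\xi\le x\le\mathbf 1,\quad\sum_i(\hat c_i-\mathrm{rad}_i(u))_+x_i\le b,\quad\tilde\mu\in[0,1]^N,\quad|\tilde\mu_i-\hat\mu_i|\le\mathrm{rad}_i(u)\ \ \forall i. \tag{5}$$
If (5) is infeasible, it takes $x(u)=\xi$.

The possible values of $\tilde\mu\cdot x$ form an interval. Its lower end is attained at $x=\xi$, and its upper end by a fractional knapsack solution. A step therefore needs one sort and one scalar concave maximization.

### 4.2 Estimation of the Quota Bill

After $t\ge1$ rounds, we forecast the quota bill by
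$$\hat Q(t)=\sum_{i:\,\xi_i>0}q_i\,\frac{C_i(t\wedge q_i)}{t\wedge q_i},$$
and we set $\hat Q(0)=0$. The forecast surplus $B-\hat Q(t)$ is released along the curve
$$w(s)=\Big(\alpha-\frac{1-s}{1-\xi_-}\Big)_+,\qquad s\in[0,1].$$
Note that $w(s)\le s$ and $1-w(\xi_+)=\kappa_\alpha$. The guard allows extra pulls in round $t+1$ only if
$$D(t)+N\le w(t/T)\,\big(B-\hat Q(t)\big). \tag{6}$$
The forecast is a plain empirical one, and (6) does not involve $\delta$.

### 4.3 Selection Algorithm Design

> **Algorithm 1: Quotas First with a Guard (QFG)**
>
> Set $u=1$. For $t=0,\dots,T-1$, play round $t+1$ as follows.
> 1. Compute $x(u)$ and $S=\{i:m_i(u)>m_i(u-1)\vee q_i\}$.
> 2. Pull every arm with $t+1\le q_i$.
> 3. If $S=\emptyset$ or (6) holds, also pull the arms in $S$ and increase $u$ by one. Otherwise the round is a *pause*.

We have $m_i(u)\le u\le t+1$, so no arm is pulled twice in a round. After $t$ rounds in which $u$ steps were completed,
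$$n_i(t)=(t\wedge q_i)\vee m_i(u). \tag{7}$$
The planner therefore always has the entries it needs. Its sequence $x(1),\dots,x(T)$ is determined by the outcome sequences, and we regard it as defined even for steps that are never completed.

## 5. Theoretical Results

For $0<s<\xi_+$ and a protected arm $i$, let
$$a_i(s)=1-\frac{w(s)\,\xi_i}{s\wedge\xi_i},$$
and let $a_i(0)=1$. Since $w(s)\le s<1$, we have $0<a_i(s)\le1$. Moreover,
$$(s\wedge\xi_i)\,a_i(s)+(\xi_i-s)_+=(1-w(s))\,\xi_i. \tag{8}$$
Define
$$\Psi_s(\theta)=\sum_{i:\,\xi_i>0}\Big[(s\wedge\xi_i)\,\psi_i\big(a_i(s)\theta\big)+(\xi_i-s)_+\,\psi_i(\theta)\Big],$$
$$E_s(b)=\sup_{\theta\ge0}\big[\theta(1-w(s))b-\Psi_s(\theta)\big],\qquad E^*(b)=\inf_{0\le s<\xi_+}E_s(b). \tag{9}$$
Whenever $w(s)=0$, the exponent $E_s$ equals $E_0$ from (3).

**Theorem 1.** *On every strictly feasible instance, QFG always meets the quotas, and*
$$\Pr(F)\le Te^{-TE^*(b)},\qquad E^*(b)\ge\kappa_\alpha E_0(b)>0.$$
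*If $b\ge\bar b$, then $\Pr(F)=0$. With probability at least $1-\delta$,*
$$\mathrm{Reg}_T\le(1-\alpha)T(f^*-f_0)+LN\Big(10+\frac{11N}{d}\Big)\sqrt{T\ln\frac{4NT}{\delta}}. \tag{10}$$
*In particular, QFG with $\delta=1/T$ is an $\alpha$-learner.*

Our first converse concerns the typical use of quotas, in which they protect arms that would otherwise be dropped.

**Definition 2.** An instance with positive mean costs is *separated* if there is a set $\mathcal L$ of arms with the following properties.

1. Each arm in $\mathcal L$ has quota $\xi_-$. If $\xi_->0$, it also has a constant cost.
2. The ratios $\mu_j/c_j$ for $j\in\mathcal L$ are distinct and exceed those of all other arms.
3. The arms in $\mathcal L$ can absorb the slack: $(1-\xi_-)\sum_{j\in\mathcal L}c_j\ge d$.
4. For each other arm, the conditional mean of the reward given the cost is nonincreasing in the cost. This holds, for example, when the two are independent.

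**Theorem 2.** *Let $\alpha=1$ and let $f$ be strictly increasing.*

*(a) On every risky separated instance, every $1$-learner has $\overline e\le E^*(b+\gamma)$, where $\gamma=\max_{j\in\mathcal L}c_j$.*

*(b) Fix any cost distributions with positive means for the protected arms such that $\xi\cdot c<b<\bar b$. Suppose that the number of unprotected arms is at least $d$. For every $\varepsilon>0$, the rewards and the unprotected arms can be chosen so that every $1$-learner has $\overline e\le E^*(b)+\varepsilon$.*

**Theorem 3.** *Let $f$ be strictly increasing, $\alpha\in(0,1]$, and $0<b<\sum_i\xi_i-\xi_-$. For every $\varepsilon>0$ there is a risky instance on which*

*(a) every $\alpha$-learner has $\overline e\le(\kappa_\alpha+\varepsilon)E_0(b)$;*

*(b) a policy that knows the mean costs has expected regret $\mathcal O(\sqrt{T\ln T})$ and $\underline e\ge(1-\varepsilon)E_0(b)$.*

Under the hypotheses of Theorem 3, Theorems 1 and 3 give the exact trade-off:
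$$\sup_{\alpha\text{-learners}}\ \inf_{\text{risky instances}}\ \frac{\underline e}{E_0(b)}=\min\Big\{1,\ 1-\alpha+\frac{1-\xi_+}{1-\xi_-}\Big\}. \tag{11}$$
Thus sublinear regret is always compatible with the full exponent if and only if all quotas are equal.

### 5.1 Failure Analysis

**Lemma 1.** *Under QFG, $\Pr(F)\le Te^{-TE^*(b)}$, and $\Pr(F)=0$ if $b\ge\bar b$. Moreover, $E^*(b)\ge\kappa_\alpha E_0(b)>0$.*

*Proof.* The quotas are met, so failure means $Q+D(T)>B$. If the last extra pull is made in round $t+1$, then (6) gives $D(T)\le w(t/T)(B-\hat Q(t))$. If there is no extra pull, this inequality holds with $t=0$. Hence failure implies that, for some $t<T$ and $s=t/T$,
$$Q-w(s)\hat Q(t)>(1-w(s))B. \tag{12}$$
If $s\ge\xi_+$, then $\hat Q(t)=Q$ and (12) reduces to $Q>B$, which is the case $t=0$. So we may assume $s<\xi_+$.

The left side of (12) is a weighted sum of independent costs. The first $t\wedge q_i$ costs of arm $i$ have weight $a_i(s)$, and its remaining quota costs have weight one. The log moment generating function of this sum is $T\Psi_s$. By Chernoff's bound, (12) has probability at most $e^{-TE_s(b)}$, and a union bound over $t$ proves the first claim.

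By (8), the weighted sum is almost surely at most $(1-w(s))\bar bT$. This proves the second claim.

Finally, $\psi_i$ is convex and $\psi_i(0)=0$, so $\psi_i(a\theta)\le a\psi_i(\theta)$ for $a\in[0,1]$. By (8), $\Psi_s\le(1-w(s))\sum_i\xi_i\psi_i$. Hence $E_s\ge(1-w(s))E_0\ge\kappa_\alpha E_0$. The function maximized in (3) has derivative $d>0$ at zero, so $E_0(b)>0$. □

### 5.2 Bandit Analysis

Let $h=N\sqrt{\ell T}$, so that $h\ge N$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,
$$|R_i(n)-n\mu_i|\le\sqrt{n\ell}\quad\text{and}\quad|C_i(n)-nc_i|\le\sqrt{n\ell}\qquad\forall i,\ n\le T. \tag{13}$$
We work on this event throughout the subsection. The true means and an optimizer of (4) are then feasible in (5), so $f(\tilde\mu(u)\cdot x(u))\ge f^*$ for $u>(1-\alpha)T$.

Since $X_i(u)\le2(m_i(u-1)\vee1)$, we also have
$$\sum_i\sum_{u\le T}x_i(u)\,\mathrm{rad}_i(u)\le\sum_i\ \sum_{u:\,x_i(u)>0}x_i(u)\sqrt{\frac{2\ell}{X_i(u)}}\le2N\sqrt{2\ell T}\le3h. \tag{14}$$

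**Lemma 2.** *After $u$ completed steps, the extra spending is at most $dT\,w(u/T)+9h$. If $X_i(u)>q_i$ for some $i$, then $w(u/T)>0$.*

*Proof.* Let $u'=u-(1-\alpha)T$. If $u'\le0$, then $X_i(u)=\xi_iu\le q_i$ and both claims hold.

Otherwise put $Y_i=X_i(u)-\xi_iu$. By (5), (13) and (14),
$$0\le Y_i\le(1-\xi_i)u',\qquad c\cdot Y\le du'+6h.$$
The quantity $(X_i(u)-q_i)_+=(Y_i-\xi_i(T-u))_+$ is convex in $Y_i$ and vanishes at zero. Bounding it by its chord on $[0,(1-\xi_i)u']$ gives
$$(X_i(u)-q_i)_+\le\frac{Y_i}{u'}\Big(\alpha T-\frac{T-u}{1-\xi_i}\Big)_+\le\frac{Y_i}{u'}\,T\,w(u/T).$$
This proves the second claim. Since $Tw(u/T)\le u'$, it also gives
$$\sum_ic_i(X_i(u)-q_i)_+\le dT\,w(u/T)+6h.$$
Rounding $X_i$ up to $m_i$ adds at most $N\le h$. Passing from mean costs to realized costs adds at most $2h$, by (13). □

**Lemma 3.** *The number $P$ of pauses is at most $2+11h/d$.*

*Proof.* We have $w(t/T)q_i\le tq_i/T\le t\wedge q_i$. Hence (13) gives
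$$w(t/T)\big(B-\hat Q(t)\big)\ge dT\,w(t/T)-h. \tag{15}$$
Suppose the last pause is round $t+1$, and $u$ steps were completed before it. Then $P=t-u+1$. The test (6) fails in this round, so Lemma 2 and (15) give
$$dT\big[w(t/T)-w(u/T)\big]<11h.$$
Step $u+1$ requests an extra pull, so $w((u+1)/T)>0$ by Lemma 2. The slope of $w$ is at least one wherever $w$ is positive. Therefore $w(t/T)-w(u/T)\ge(t-u-1)/T$, and $d(P-2)<11h$. □

*Proof of Theorem 1.* By Lemma 1, only (10) remains. By (7), $n_i(T)=q_i\vee m_i(T-P)$. Since $X_i(T)\ge q_i$, we get $|n_i(T)-X_i(T)|\le P+1$.

Set $\tilde\mu(u)=\mu$ for $u\le(1-\alpha)T$. Then (13), (14) and Lemma 3 give
$$\Big|R-\sum_{u\le T}\tilde\mu(u)\cdot x(u)\Big|\le h+N(P+1)+6h\le h\Big(10+\frac{11N}{d}\Big).$$
By concavity,
$$f\Big(\frac1T\sum_{u\le T}\tilde\mu(u)\cdot x(u)\Big)\ge\alpha f^*+(1-\alpha)f_0.$$
The Lipschitz property now yields (10). □

### 5.3 Change-of-Measure Analysis

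The converses use a scenario with two stages. Until time $sT$, the outcomes imitate another instance $\nu'$, on which the learner has to spend. The remaining quota pulls then follow a costlier instance $\nu''$.

**Lemma 4.** *Fix a policy and $s\in(0,1)$, and put $t=\lfloor sT\rfloor$. Let $\nu',\nu''$ have mean costs $c',c''$ and finite Kullback–Leibler divergences from $\nu$. Set*
$$M=\sum_i\big[(s\wedge\xi_i)c_i'+(\xi_i-s)_+c_i''\big],$$
$$H=\sum_i\big[(s\wedge\xi_i)\mathrm{KL}(\nu_i'\|\nu_i)+(\xi_i-s)_+\mathrm{KL}(\nu_i''\|\nu_i)\big].$$
*Let $y>b-M$ and let $k_T=o(T)$ be nonnegative integers. Suppose the event*
$$\mathcal G_T=\{D(t)\ge yT\}\cap\{n_i(t)\le q_i+k_T\text{ whenever }\nu_i'\ne\nu_i\}$$
*satisfies $\liminf_T\Pr_{\nu'}(\mathcal G_T)>0$. Then $\overline e\le H$ on $\nu$.*

*Proof.* Define a product measure $\tilde P$ on the outcome sequences. For arm $i$, the first $t\wedge(q_i+k_T)$ entries have law $\nu_i'$, the entries $t+1,\dots,q_i$ (if any) have law $\nu_i''$, and all others have law $\nu_i$.

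The event $\mathcal G_T$ is determined by the first $t$ rounds. On this event, every entry read in those rounds has law $\nu_i'$ under $\tilde P$. Hence $\tilde P(\mathcal G_T)=\Pr_{\nu'}(\mathcal G_T)$.

Let $Z=\ln(d\tilde P/d\Pr_\nu)$. By the law of large numbers, $Q/T\to M$ and $Z/T\to H$ in $\tilde P$-probability. For $\varepsilon>0$, the event
$$\mathcal G_T\cap\{Q+yT>B\}\cap\{Z\le T(H+\varepsilon)\}$$
thus has $\tilde P$-probability at least some $p>0$ for all large $T$. It is contained in $F$ by (2). Therefore $\Pr_\nu(F)\ge pe^{-T(H+\varepsilon)}$. □

We also use the following consequence of Jensen's inequality. If $\nu_i'$ has mean cost $c_i'$, then
$$\mathrm{KL}(\nu_i'\|\nu_i)\ge\theta c_i'-\psi_i(\theta)\qquad\text{for all }\theta. \tag{16}$$

**Lemma 5.** *If a strictly feasible instance has a unique optimizer $x'$ in (4), then every $1$-learner satisfies $n(T)/T\to x'$ in probability on it.*

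*Proof.* By the law of large numbers, uniformly over $n\le T$, realized rewards and costs differ from their means by $o(T)$ in probability. Since $\Pr(F)\to0$, every weak limit point of $n(T)/T$ is supported on the feasible set of (4). Under such a limit, the expected objective is at least $f^*$. The limit must therefore be the point mass at $x'$. □

*Proof of Theorem 2.* If $w(s)=0$, then $\overline e\le E_0(b)=E_s(b)$ by (3). So fix $s<\xi_+$ with $w:=w(s)>0$, and fix $b'\in(b,\bar b)$.

By (8), $\Psi_s'(\theta)$ increases continuously from $(1-w)\,\xi\cdot c$ at $\theta=0$ toward $(1-w)\bar b$. Choose $\theta>0$ with $\Psi_s'(\theta)=(1-w)b'$.

For each protected arm, let $\nu_i'$ and $\nu_i''$ have densities proportional to $e^{a_i(s)\theta\cdot\mathrm{cost}}$ and $e^{\theta\cdot\mathrm{cost}}$ with respect to $\nu_i$. Leave the other arms unchanged. A tilt by $\vartheta$ has mean cost $\psi_i'(\vartheta)$ and divergence $\vartheta\psi_i'(\vartheta)-\psi_i(\vartheta)$. Hence
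$$H=\theta\Psi_s'(\theta)-\Psi_s(\theta)=E_s(b'),\qquad M-w\,\xi\cdot c'=\Psi_s'(\theta)=(1-w)b'.$$
With $d'=b-\xi\cdot c'\le d$, the second identity reads
$$M+wd'=b+(1-w)(b'-b). \tag{17}$$
If $d'\le0$, then $M>b$, and (16) gives $\overline e\le E_0(b)\le H=E_s(b')$. We may therefore assume $d'>0$, so that $\nu'$ is strictly feasible.

*(a)* If $b+\gamma>\bar b$, then $E^*(b+\gamma)=\infty$ and there is nothing to prove. Otherwise choose $b'\in(b+w\gamma,\,b+\gamma)$.

The tilt leaves the arms in $\mathcal L$ unchanged. For every other arm, it does not lower the mean cost and, by property 4, does not raise the mean reward. The optimizer $x'$ for $\nu'$ is therefore unique, and it spends all of $d'$ on $\mathcal L$ in order of ratio.

For $j\in\mathcal L$, write $x_j'=\xi_-+(1-\xi_-)p_j$. Then $(1-\xi_-)\sum_jc_jp_j=d'$, and at most one $p_j$ lies outside $\{0,1\}$.

We have $n_j(t)\ge n_j(T)-(T-t)$ and $(1-s)/(1-\xi_-)=1-w$. By Lemma 5, with $\nu'$-probability tending to one,
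$$\frac{D(t)}T\ge(1-\xi_-)\sum_{j\in\mathcal L}c_j\,(p_j-1+w)_+-o(1)\ge wd'-w(1-w)\gamma-o(1).$$
The last step holds because $(p-1+w)_+$ equals $wp$ for $p\in\{0,1\}$ and is at least $wp-w(1-w)$ on $[0,1]$.

Lemma 5 also shows that each arm outside $\mathcal L$ receives $q_i+o(T)$ pulls. By (17) and $b'-b>w\gamma$,
$$wd'-w(1-w)\gamma>b-M.$$
Lemma 4 gives $\overline e\le E_s(b')\le E_s(b+\gamma)$. Now take the infimum over $s$.

*(b)* Choose $s$ with $E_s(b)<E^*(b)+\varepsilon$. The convex function $E_s$ is finite below $\bar b$, and hence continuous there. So we can choose $b'\in(b,\bar b)$ with $E_s(b')<E^*(b)+\varepsilon$.

If $w(s)=0$ or $d'\le0$, any completion of the instance works. Otherwise, give the protected arms reward zero. Give each of the $k\ge d$ unprotected arms reward one and constant cost $d'/k\le1$.

The unique optimizer for $\nu'$ pulls the unprotected arms in every round and gives the protected arms only their quotas. By Lemma 5, under $\nu'$ we have $D(t)/T\to sd'=wd'$ in probability, and the protected arms receive $q_i+o(T)$ pulls. Since $wd'>b-M$ by (17), Lemma 4 gives $\overline e\le E_s(b')$. □

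### 5.4 The Price of Learning

We first record what knowledge of the mean costs allows.

**Lemma 6.** *On a strictly feasible instance, there is a policy that knows $c$, satisfies (10) with $\alpha=1$, and has $\Pr(F)\le Te^{-TE^{\rm kn}}$, where*
$$E^{\rm kn}=\inf_{0\le s<\xi_+}\ \sup_{\theta\ge0}\Big[\theta(1-s)d-\sum_i(\xi_i-s)_+\big(\psi_i(\theta)-\theta c_i\big)\Big]\le E_0(b).$$

*Proof.* Run QFG with $\alpha=1$, replacing the right side of (6) by
$$dT\,w(t/T)-\sum_i\big[C_i(t\wedge q_i)-c_i(t\wedge q_i)\big].$$
On the event (13), this obeys the lower bound (15), so the regret proof is unchanged.

As in Lemma 1, consider the last extra pull. Failure implies that, for some $t<T$, the quota costs still unpaid after round $t$ exceed their mean by more than $(1-w(t/T))dT\ge(1-t/T)dT$. This forces $t<\xi_+T$. Chernoff's bound and a union bound give the claim. The term $s=0$ in $E^{\rm kn}$ equals $E_0(b)$. □

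*Proof of Theorem 3.* Label the arms so that $\xi_1=\xi_+$ and $\xi_2=\xi_-$. Give every other arm reward zero and a constant cost. Choose these costs so that the budget rate $b_1$ left after their quotas lies in $(0,\xi_+)$. The assumed range of $b$ makes this possible.

Fix $s\in(0,\xi_+)$ and $\eta>0$. For $g>0$, put
$$v=\frac{b_1-g}{\xi_+},\qquad z=(1-\xi_-)g,\qquad\pi=\frac{z\,(1-w(s)+3\eta)}{(\xi_+-s)(1-v)}.$$
Choose $g$ so small that $v\in(0,1)$, $\pi<1$ and $z\le(1-\xi_+)v/2$.

Arm 2 has constant cost $g$ and a constant reward $r>0$, chosen below. Arm 1 has reward zero. Its cost is $v$ with probability $1/3$, one with probability $e^{-\lambda}$, and zero otherwise. For large $\lambda$ we have $c_1\le v/2$, and the instance is risky with
$$d=\xi_+(v-c_1)+z.$$

Put $\theta=\lambda/(1-v)$. We use two facts about arm 1. First,
$$\psi_1(\theta)\le\ln\big(e^{\theta v}+e^{\theta-\lambda}\big)=\theta v+\ln2.$$
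Second, the cost law with mass $p$ at one and mass $1-p$ at $v$ has divergence at most $p\lambda+\ln3$ from $\nu_1$.

*(b)* For every $s'\in[0,\xi_+)$, the expression maximized in Lemma 6 is, at this $\theta$, at least
$$\theta\big[(1-s')d-(\xi_+-s')(v-c_1)\big]-\ln2=\theta\big[z+s'\big((1-\xi_+)(v-c_1)-z\big)\big]-\ln2.$$
This is at least $\theta z-\ln2$. In the other direction, apply (16) to the two-point law with $p=z/(\xi_+(1-v))<1$. This gives $E_0(b)\le\theta z+\ln3$. Hence
$$\theta z-\ln2\le E^{\rm kn}\le E_0(b)\le\theta z+\ln3. \tag{18}$$
For large $\lambda$, Lemma 6 with $\delta=1/T$ proves (b).

*(a)* Let $\nu'$ make the cost of arm 1 constantly $v$. Let $\nu''$ give it the two-point law with $p=\pi$. The other arms are unchanged.

Under $\nu'$ the slack is $z>0$, which exactly pays for pulling arm 2 in every round. Thus $f^*=f(r)$, $f_0=f(r\xi_-)$ and $R=rn_2(T)$.

The right derivative $f'(0+)$ lies in $(0,L]$. Moreover, $(f(rx)-f(0))/(rf'(0+))\to x$ uniformly on $[0,1]$ as $r\to0$. We can therefore fix $r$, independently of the learner and of $\lambda$, so that every $\alpha$-learner satisfies
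$$\liminf_T\ \mathbb E_{\nu'}\,n_2(T)/T\ge\xi_-+(\alpha-\eta/2)(1-\xi_-).$$
Since $n_2(T)\le T$, the event $n_2(T)/T\ge\xi_-+(\alpha-\eta)(1-\xi_-)$ has $\nu'$-probability bounded away from zero for large $T$. On this event, $n_2(t)\ge n_2(T)-(T-t)$ gives, for $t=\lfloor sT\rfloor$ and large $T$,
$$D(t)\ge yT,\qquad y=z\,(w(s)-2\eta).$$
If $w(s)=0$, this inequality is trivial.

Only arm 1 has been changed, and $n_1(t)\le t\le q_1$. Also,
$$M=b-z+z(1-w(s)+3\eta),\qquad\text{so}\qquad M+y=b+z\eta>b.$$
Lemma 4 now gives
$$\overline e\le(\xi_+-s)\pi\lambda+\ln3=\theta z\,(1-w(s)+3\eta)+\ln3.$$
By (18), the ratio of this bound to $E_0(b)$ tends to $1-w(s)+3\eta$ as $\lambda\to\infty$. Taking $s$ close to $\xi_+$, $\eta$ small, and then $\lambda$ large proves (a). □

### 5.5 Connection with Previous Results

For $\alpha=1$, the bound (10) has the same order in $T$ as the bound stated by Chen et al. (2025, Theorem 4). In addition, both constraints hold exactly outside an exponentially rare event.

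The margin method uses one confidence level for both purposes. Its margin, and hence its regret bound, is of order $\sqrt{T\ln(1/\delta)}$, which is linear in $T$ when $\delta=e^{-\Omega(T)}$. In Theorem 1, the failure bound does not depend on $\delta$. Indeed, Lemma 1 holds whatever the planner proposes.

If the budget is the commitment that must hold surely, one can run QFG with budget $B-N$ and halt once that amount is exceeded. The spending is then at most $B$, and a quota is missed with probability at most $Te^{-TE^*(b-N/T)}$.

## 6. Extensions to Multi-dimensional Knapsack Constraints

Chen et al. (2025) name several resources as a direction for future work. Suppose each pull consumes $K$ resources, with costs in $[0,1]$. Resource $k$ has budget $b_kT$, slack $d_k>0$, and exponents $E_0^{(k)}$ and $E^{*(k)}$ defined by (3) and (9). Let $\mathcal K$ be the set of risky resources.

We put one cost constraint per resource in (5), require the test (6) for every resource, and take $\ell=\ln(2(K+1)NT/\delta)$.

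**Theorem 4.** *This algorithm satisfies (10) with $d=\min_kd_k$ and the logarithm replaced by $\ell$. Moreover,*
$$\Pr(F)\le T\sum_{k\in\mathcal K}e^{-TE^{*(k)}}.$$
*If $\mathcal K\ne\emptyset$, its exponent is at least $\kappa_\alpha$ times the safest policy's exponent $\min_{k\in\mathcal K}E_0^{(k)}$. The factor $\kappa_\alpha$ is optimal whenever $f$ and some $b_k$ satisfy the hypotheses of Theorem 3.*

*Proof.* Lemmas 1 and 2 apply to each resource separately. At the last pause, the test of some resource $k$ fails, so Lemma 3 gives $P\le2+11h/d_k$. The rest of the regret proof is unchanged.

The safest policy fails exactly when some resource's quota bill exceeds its budget, so (3) gives its exponent. For optimality, use the instance of Theorem 3 for one resource and let all other consumptions be zero. □

## 7. Performance Evaluation for Tight Budgets

The worst case in Theorem 3 involves rare large costs. For fixed distributions and a small slack, the loss is smaller and has a universal form.

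**Corollary 1.** *Let $\alpha=1$ and $\xi_-=0$. Suppose all protected arms have the same quota $\xi_+=\zeta$, and their cost variances sum to $\sigma^2>0$. As $b$ decreases so that $d\to0$,*
$$\frac{E^*(b)}{E_0(b)}\to\frac{4(1-\zeta)}{(2-\zeta)^2}.$$
*If $\zeta\le1/2$, then $E^{\rm kn}/E_0(b)\to1$.*

*Proof.* Here $w(s)=s$, and $a_i(s)=1-\zeta$ for $s>0$. Uniformly in $s$, the concave function maximized in (9) equals
$$\theta(1-s)d-\tfrac12\sigma^2V_s\theta^2+\mathcal O(\theta^3),\qquad V_s=\zeta\big(1-s(2-\zeta)\big)\ge\zeta(1-\zeta)^2.$$
Hence $E_s(b)=(1+o(1))(1-s)^2d^2/(2\sigma^2V_s)$ uniformly in $s$. The identity
$$(2-\zeta)^2(1-s)^2-4(1-\zeta)\big(1-s(2-\zeta)\big)=\big((2-\zeta)s-\zeta\big)^2$$
gives the first limit, with the minimum attained at $s=\zeta/(2-\zeta)<\zeta$.

For the second limit, take $\theta=d/(\zeta\sigma^2)$ in Lemma 6. The expression there becomes
$$\frac{d^2}{2\zeta\sigma^2}\Big(1+\frac{s(1-2\zeta)}{\zeta}\Big)+\mathcal O(d^3),$$
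which is at least $(1-o(1))E_0(b)$ when $\zeta\le1/2$. □

By Theorem 2(b), no learner can guarantee more than the first limit. The table shows the fraction of the safest exponent that a learner can retain.

| Quota $\zeta$ | 1/4 | 1/2 | 3/4 | 9/10 |
|---|---|---|---|---|
| Worst case over cost distributions | 3/4 | 1/2 | 1/4 | 1/10 |
| Fixed cost distributions, small slack | 48/49 | 8/9 | 16/25 | 40/121 |

## 8. Conclusions and Future Works

Hard quotas and a hard budget can be honored together, except with exponentially small probability, at regret $\mathcal O(\sqrt{T\ln T})$. It suffices to serve the quotas first and release the forecast surplus linearly. The worst-case loss in the exponent is given exactly by (11), and it depends on the quotas only through the largest and the smallest.

We have not determined the optimal exponent at every individual instance. On risky separated instances it lies between $E^*(b)$ and $E^*(b+\gamma)$. On other instances a learner may do better by postponing pulls of arms that it needs only part of the time. Whether one learner can be optimal at all instances simultaneously remains open.

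## References

Agrawal, S., & Devanur, N. R. (2014). Bandits with concave rewards and convex knapsacks. In *ACM Conference on Economics and Computation*.

Badanidiyuru, A., Kleinberg, R., & Slivkins, A. (2018). Bandits with knapsacks. *Journal of the ACM*, 65(3).

Banerjee, S., Sinclair, S. R., Tambe, M., Xu, L., & Yu, C. L. (2022). Artificial replay: A meta-algorithm for harnessing historical data in bandits. arXiv:2210.00025.

Chen, X., Zhuang, H., Liu, Y., Xu, H., & Lau, W. C. (2025). Combinatorial multi-armed bandits with fairness constraints: An online convex optimization perspective. *Journal of Artificial Intelligence Research*, 82, 1909–1942.

Chzhen, E., Giraud, C., Li, Z., & Stoltz, G. (2023). Small total-cost constraints in contextual bandits with knapsacks, with application to fairness. arXiv:2305.15807.

Dembo, A., & Zeitouni, O. (1998). *Large Deviations Techniques and Applications* (2nd ed.). Springer.

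Fan, L., & Glynn, P. W. (2021). The fragility of optimized bandit algorithms. arXiv:2109.13595.

Flajolet, A., & Jaillet, P. (2015). Logarithmic regret bounds for bandits with knapsacks. arXiv:1510.01800.

Joulani, P., György, A., & Szepesvári, C. (2013). Online learning under delayed feedback. In *Proceedings of ICML*.

Lai, T. L., & Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6, 4–22.

Li, F., Liu, J., & Ji, B. (2019). Combinatorial sleeping bandits with fairness constraints. In *Proceedings of IEEE INFOCOM*.

Liu, Q., Xu, W., Wang, S., & Fang, Z. (2022). Combinatorial bandits with linear constraints: Beyond knapsacks and fairness. In *Proceedings of NeurIPS*.

Liu, X., Li, B., Shi, P., & Ying, L. (2021). An efficient pessimistic-optimistic algorithm for stochastic linear bandits with general constraints. In *Proceedings of NeurIPS*.

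Luedtke, A., Kaufmann, E., & Chambaz, A. (2019). Asymptotically optimal algorithms for budgeted multiple play bandits. *Machine Learning*, 108.

Patil, V., Ghalme, G., Nair, V., & Narahari, Y. (2021). Achieving fairness in the stochastic multi-armed bandit problem. *Journal of Machine Learning Research*, 22.

Sankararaman, K. A., & Slivkins, A. (2018). Combinatorial semi-bandits with knapsacks. In *Proceedings of AISTATS*.

Simchi-Levi, D., Zheng, Z., & Zhu, F. (2023). Regret distribution in stochastic bandits: Optimal trade-off between expectation and tail risk. arXiv:2304.04341.

Slivkins, A., Zhou, X., Sankararaman, K. A., & Foster, D. J. (2024). Contextual bandits with packing and covering constraints: A modular Lagrangian approach via regression. *Journal of Machine Learning Research*, 25.

Wu, Y., Shariff, R., Lattimore, T., & Szepesvári, C. (2016). Conservative bandits. In *Proceedings of ICML*.
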